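# Causal effect on a Gaussian target population with missing covariates: under index selection and positivity, identification stops at quadratic CATEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment effect modifier is recorded neither in a randomized trial nor in the target sample, standard generalization estimators can be biased, and the usual response is a sensitivity analysis. We determine how far this bias can instead be removed. We assume that the covariates are Gaussian in the target population and that the conditional average treatment effect (CATE) is a polynomial. The participation probability is bounded below, and it is an unknown function of linear indices, no combination of which is uncorrelated with the observed covariates. Outcomes need only two moments.

In this model the target effect is identified for linear and quadratic CATEs, with any number of missing covariates. Identification fails at degree three, even for a known, increasing and almost constant link. If outcome moments and the hidden share of the indices are bounded, and the target sample is at least as large as the trial, the minimax absolute error is of order $(\log n)^{-1/2}$ at degree one, $1/\log\log n$ at degree two, and $1$ beyond. An estimator that needs no sensitivity parameter attains these orders. The same estimator converges at rate $n^{-1/2}$ at every fixed distribution of degree at most two, and at every degree under logistic or probit participation.

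## 1 Introduction

**Context.** To carry the result of a randomized controlled trial (RCT) over to a target population, one adjusts for the covariates that both modify the effect and influence participation. Colnet et al. (2022) study what happens when some of them are missing. They assume a linear CATE, an unrestricted baseline response, and Gaussian covariates with the same covariance matrix in both populations. They obtain the asymptotic bias of the usual estimators in closed form. For a totally missing covariate, it depends on two parameters that an expert must supply. They leave open how far the parametric and distributional assumptions can be relaxed.

Our starting point is a tension between two of their hypotheses. The ratio of two Gaussian densities with equal covariance is the exponential of an affine function, so it is bounded below only if the means agree. Their positivity condition (Assumption 5) and their Gaussian condition (Assumption 7) therefore hold together only when nothing is shifted. The algebra behind their bias formula does not use positivity, and it remains valid for two separate Gaussian populations.

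We resolve the tension the other way. We keep positivity and the Gaussian target, and we let the trial be selected through linear indices, as it is in their simulations. The trial is then no longer Gaussian, and its departure from normality carries information on the missing covariates. We ask how much.

**Prior work.** Sensitivity analyses for generalization describe the target effect as a function of parameters that the data do not determine (Nguyen et al., 2017; Andrews and Oster, 2019; Nie et al., 2021; Colnet et al., 2022; Asiaee et al., 2026a,b).

Point identification from the shape of the selection goes back to Heckman (1979), whose model has a probit link and normal errors. Miao et al. (2016) prove identification for normal and normal-mixture outcomes, and Song (2026) gives minimax results in the normal–probit model. With an unknown link, the intercept plays the role of our target effect, and it is traditionally identified "at infinity" (Chamberlain, 1986; Heckman, 1990; Andrews and Schafgans, 1998). Escanciano et al. (2016) and Kim and Lee (2025) identify slopes without an excluded variable. The latter leave the intercept unidentified, and their conditions rule out monotone single-index selection.

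The closest results under positivity are those of Ma et al. (2024) and Cai et al. (2025). Ma et al. show that a Gaussian mean can be estimated under arbitrary bounded selection, with optimal error of order $(\log n)^{-1/2}$. Cai et al. characterize identification under overlap through density ratios within a family of outcome laws. Both rely on a restriction on the law of the outcome. Here the baseline response is arbitrary, so the tails of the outcome are uninformative, and the Gaussian variable that causes the bias is never seen. Our linear rate has the same origin as that of Ma et al.: a Gaussian sample explores a window of width $\sqrt{\log n}$. To our knowledge, the threshold between degrees two and three, the rate $1/\log\log n$, and the accompanying pointwise root-$n$ guarantee are new.

**Contributions.** Section 2 sets the notation. Section 3 introduces the model and the estimator, and states the results summarized in Table 1. It also shows that none of our three restrictions on participation can simply be dropped. Section 4 gives worked examples. All proofs are in the appendix.

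| Degree of the CATE | Always identified? | Error at a fixed distribution | Minimax error |
|---|---|---|---|
| 1 | yes | $O(n^{-1/2})$ | $\asymp(\log n)^{-1/2}$ |
| 2 | yes | $O(n^{-1/2})$ | $\asymp 1/\log\log n$ |
| $\ge3$ | no | $O(n^{-1/2})$ for logistic or probit links | $\asymp 1$ |

**Table 1.** Results for a Gaussian target with index participation and positivity. The logistic and probit result does not need positivity. The last column refers to the bounded class of Definition 1.

## 2 Problem setting: generalizing with totally missing covariates

### 2.1 Notations

An individual has covariates $X=(X_{obs},X_{mis})\in\mathbb R^d\times\mathbb R^p$ with $d,p\ge1$, potential outcomes $Y(0),Y(1)$, a participation indicator $S$, and a binary treatment $A$. We write $\mathbb E$ for expectation in the target population and $\mathbb E_1=\mathbb E[\,\cdot\mid S=1]$ for expectation in the trial. The CATE, the target effect and the trial effect are
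$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x],\qquad \tau=\mathbb E[Y(1)-Y(0)],\qquad \tau_1=\mathbb E_1[Y(1)-Y(0)].$$

The data are two independent i.i.d. samples. The RCT consists of $n$ draws of $(X_{obs},A,Y)$ given $S=1$. The observational sample consists of $m\ge n$ draws of $X_{obs}$ from the target population. Neither contains $X_{mis}$.

Throughout, $|\cdot|$ is the Euclidean norm, applied to the coefficients in the case of a polynomial. Matrices carry the operator norm $\|\cdot\|$. The standard Gaussian density is $\varphi$, and $\Phi$ is the univariate distribution function.

### 2.2 Causal assumptions

**Assumption 1 (Valid trial and ignorability given all covariates).** We have $\mathbb P(S=1)>0$, $Y=Y(A)$, and $\mathbb E[Y(a)^2]<\infty$ for $a\in\{0,1\}$. Given $S=1$, the treatment is independent of $(X,Y(0),Y(1))$ and equals $1$ with known probability $e_1\in(0,1)$. Finally, $Y(1)-Y(0)$ is independent of $S$ given $X$.

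**Assumption 2 (Positivity).** For some $c>0$, $\mathbb P(S=1\mid X)\ge c$ almost surely.

Under Assumption 1, the transformed outcome
$$D=\frac{AY}{e_1}-\frac{(1-A)Y}{1-e_1}$$
satisfies $\mathbb E_1[D\mid X]=\tau(X)$.

## 3 Limits of generalization for a polynomial CATE

### 3.1 Model and hypotheses

**Assumption 3 (Gaussian target and polynomial CATE).** In the target population, $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ invertible. The CATE is a polynomial of degree at most $k$, where $k\ge1$.

Let $\Lambda$ be the Cholesky factor of $\Sigma_{obs,obs}$, and let $Z=\Lambda^{-1}(X_{obs}-\mu_{obs})$. Let $U$ be the standardized residual of the regression of $X_{mis}$ on $X_{obs}$. Then $(Z,U)$ is standard Gaussian in the target population.

**Assumption 4 (Index participation).** For some measurable $G:\mathbb R^d\to[0,1]$ and some $\Gamma\in\mathbb R^{d\times p}$,
$$\mathbb P(S=1\mid X)=G(Z+\Gamma U).$$

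Neither $G$ nor $\Gamma$ is known. The assumption covers every model $F(\beta_o^\top Z+\beta_m^\top U)$ in which the matrix $\beta_o$ has full column rank: take $\Gamma=\beta_o(\beta_o^\top\beta_o)^{-1}\beta_m^\top$. For a single index, it only asks that the index be correlated with some observed covariate. In that case $\|\Gamma\|^2=(1-r^2)/r^2$, where $r^2$ is the share of the variance of the index explained by $X_{obs}$.

**Definition 1 (Classes of distributions).** The class $\mathcal P_k$ contains the distributions satisfying Assumptions 1, 3 and 4. For $c\in(0,1)$ and $K,M>0$, the subclass $\mathcal P_k(c,K,M)$ also requires Assumption 2 with constant $c$, $\|\Gamma\|\le K$, and $\mathbb E[Y(a)^2]\le M^2$ for $a\in\{0,1\}$.

### 3.2 Estimation strategy

Let $\Theta_k$ be the finite-dimensional space of families $\theta=(q_\alpha)_{|\alpha|\le k}$. Here $\alpha\in\mathbb N^d$ is a multi-index of length $|\alpha|$, and $q_\alpha$ is a real polynomial on $\mathbb R^d$ of degree at most $k-|\alpha|$. Define
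$$\mathcal T_\theta f=\sum_{|\alpha|\le k}\ \prod_{j=1}^d(z_j-\partial_j)^{\alpha_j}\,(q_\alpha f),\qquad \ell(\theta)=\int q_0\,\varphi .$$

**Lemma 1 (Moment equations).** For each distribution in $\mathcal P_k$ there is $\theta^*\in\Theta_k$ such that $q_0^*(Z)=\mathbb E[Y(1)-Y(0)\mid Z]$ and
$$\mathbb E_1[Df(Z)]=\mathbb E_1[\mathcal T_{\theta^*}f(Z)] \tag{1}$$
for every smooth $f$ whose derivatives grow at most polynomially. In particular $\tau=\ell(\theta^*)$. If $\|\Gamma\|\le K$ and $\mathbb E[Y(a)^2]\le M^2$ for both $a$, then $|\theta^*|\le C(d,p,k,K,M)$.

The lemma follows from Gaussian integration by parts (Stein, 1981). Equation (1) involves neither the link nor the missing covariates. We fit it by penalized least squares, in the spirit of minimum Stein discrepancy estimation (Barp et al., 2019). Put $f_\xi(z)=e^{\mathrm i\xi\cdot z}$ and $s=d+k+1$.

> **Procedure 1: Generalization with totally missing covariates**
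>
> *Input:* the two samples and the degree $k$.
>
> 1. On the observational sample, compute the mean $\hat\mu$ and the Cholesky factor $\hat\Lambda$ of the empirical covariance.
> 2. On the RCT, compute $D_i$ and $\hat Z_i=\hat\Lambda^{-1}(X_{obs,i}-\hat\mu)$.
> 3. Let $\hat\theta$ minimize over $\Theta_k$ the quadratic function
> $$\int_{\mathbb R^d}\Big|\frac1n\sum_{i=1}^n\big\{D_if_\xi(\hat Z_i)-\mathcal T_\theta f_\xi(\hat Z_i)\big\}\Big|^2\frac{d\xi}{(1+|\xi|^2)^s}+\frac{|\theta|^2}{n}.$$
>
> *Return* $\hat\tau_{k,n,m}=\ell(\hat\theta)$.

The procedure does not use $c$, $K$, $M$ or the number $p$ of missing covariates.

### 3.3 Main results

**Theorem 1 (Identification stops at degree two).**

1. Let $k\le2$. If two distributions in $\mathcal P_k$ satisfy Assumption 2 and give the data the same law, then they have the same $\mathbb E[Y(1)-Y(0)\mid X_{obs}]$, and hence the same $\tau$.
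2. Let $k\ge3$, $c\in(0,1)$ and $K,M>0$. Then $\mathcal P_k(c,K,M)$ contains two distributions that give the data the same law, such that $Y(1)=Y(0)$ under the first and $\mathbb E[Y(1)-Y(0)\mid X_{obs}]$ is a nonzero constant under the second. They share the law of $(X,S)$, which has a single index and an increasing analytic link.

**Theorem 2 (Minimax error).** Fix $d,p,k\ge1$, $c,e_1\in(0,1)$ and $K,M>0$. Let
$$\rho_1(n)=\frac1{\sqrt{\log n}},\qquad \rho_2(n)=\frac1{\log\log n},\qquad \rho_k(n)=1\quad(k\ge3).$$
There are constants $C$ and $n_0$, depending only on the fixed quantities, such that for all $m\ge n\ge n_0$,
$$\frac{\rho_k(n)}{C}\le\inf_{\hat\tau}\sup_{\mathcal P_k(c,K,M)}\mathbb E|\hat\tau-\tau|\le\sup_{\mathcal P_k(c,K,M)}\mathbb E|\hat\tau_{k,n,m}-\tau|\le C\rho_k(n).$$
The lower bound also holds for estimators that are given the law of $(X,S)$.

**Theorem 3 (Root-$n$ error at a fixed distribution).** Let $P\in\mathcal P_k$, and assume one of the following:

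- (a) $k\le2$ and Assumption 2 holds;
- (b) $k$ is arbitrary and $\mathbb P(S=1\mid X)=F(\beta_0+\beta_o^\top Z+\beta_m^\top U)$, where $F$ is the logistic or probit link and the vector $\beta_o$ is nonzero.

Then every distribution in $\mathcal P_k$ that gives the data the same law as $P$ has the same $\tau$. Moreover, there is $C_P<\infty$ such that $\mathbb E|\hat\tau_{k,n,m}-\tau|\le C_P\,n^{-1/2}$ for all $m\ge n\ge n_0(d,k)$.

The positive statements are proved in Appendix C and the negative ones in Appendix D.

**Comment on the three rates.** The target effect is ambiguous when the participation probability solves, or nearly solves, a linear differential equation whose zeroth-order coefficient has nonzero mean. Each degree of the CATE allows a new equation. For an ambiguity of size $\varepsilon$, the three relevant ones are
$$G'=\varepsilon G,\qquad G''+tG'=\varepsilon G,\qquad (1+t^2)G'=\varepsilon G .$$
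They have positive solutions that behave like $e^{\varepsilon t}$, $|t|^\varepsilon$ and $e^{\varepsilon\arctan t}$.

The trial sees only $|t|\lesssim R=\sqrt{\log n}$, and positivity limits the variation of $\log G$ on that window. This allows $\varepsilon\asymp1/R$ in the first case and $\varepsilon\asymp1/\log R$ in the second. The third solution is bounded on the whole line, so $\varepsilon$ need not shrink at all. The upper bounds show that nothing worse happens in any dimension, even for a discontinuous link.

The solution $e^{\varepsilon t}$ gives exactly the equal-covariance model of Colnet et al. (2022). Once truncated to respect positivity, their model is thus a least favorable case for a linear CATE, up to constants.

**Would the full outcome distribution help?** Procedure 1 uses the outcome only through moments that are linear in $D$, whereas the lower bounds apply to all estimators. When $p\ge2$, the hard instances also satisfy $Y=g(X)+A\tau(X)+\epsilon$ with independent Gaussian noise $\epsilon$. Imposing this outcome model, as Colnet et al. do, then changes none of the minimax orders.

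### 3.4 Can the restrictions on participation be removed?

**Proposition 1.** Let $k=1$.

1. Under Assumptions 1, 2 and 3 alone, $\tau$ is not identified.
2. Under Assumptions 1, 3 and 4 alone, $\tau$ is not identified.
3. For any $c\in(0,1)$ and $M>0$, the minimax absolute error over $\bigcup_{K>0}\mathcal P_1(c,K,M)$ is bounded below by a positive constant independent of $n$ and $m$.

## 4 Worked examples

**One observed covariate and a linear CATE.** For $d=k=1$, write $q^*_0(z)=\tau+az$ and $q^*_1=b$. Equation (1) becomes
$$\mathbb E_1[Df(Z)]=\mathbb E_1\big[(\tau+(a+b)Z)f(Z)-bf'(Z)\big].$$
Let $\tilde X=X_{obs}-\mathbb E_1[X_{obs}]$. Taking $f=1$ and then $f=\tilde X^2-\mathbb E_1[\tilde X^2]$ gives, whenever $\mathbb E_1[\tilde X^3]\ne0$,
$$\tau=\tau_1+\big(\mathbb E[X_{obs}]-\mathbb E_1[X_{obs}]\big)\,\frac{\operatorname{Cov}_1(D,\tilde X^2)}{\mathbb E_1[\tilde X^3]} .$$
This is the linear G-formula with its least-squares slope replaced by a third-moment slope, of the kind introduced by Geary (1942) for errors in variables. The skewness that selection creates in $X_{obs}$ corrects the bias from all missing covariates at once. In a Gaussian trial the denominator vanishes.

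**The simulation design of Colnet et al.** Their synthetic study has five Gaussian covariates, a linear CATE and logistic participation. The index is correlated with each of $X_1,X_3,X_4,X_5$. By Theorem 3(b), $\tau$ is identified and estimable at rate $n^{-1/2}$ as soon as one of these four is observed in both samples. The bias reported there is therefore asymptotically removable, without knowing that the link is logistic.

**A cubic effect that the trial cannot reveal.** Let $d=p=1$, $T=Z+U$ and $0<\varepsilon\le1$. Take
$$\mathbb P(S=1\mid X)=e^{\varepsilon(\arctan T-\pi/2)},\qquad \tau(X)=(1+T^2)U-2T-\varepsilon .$$
For every value of $Z$, the average effect is $0$ in the trial and $-\varepsilon$ in the target population. Appendix D builds a baseline response for which the two trial arms have the same outcome law given $Z$.

## Conclusion

For a Gaussian target population with index participation and positivity, we have shown the following.

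1. The bias due to totally missing covariates can be removed without sensitivity parameters. Linearity of the CATE can be relaxed to degree two, and in general no further.
2. The error is $O(n^{-1/2})$ at each fixed distribution of degree at most two. Over the bounded class, no method does uniformly better than $(\log n)^{-1/2}$ at degree one or $1/\log\log n$ at degree two.

The positive results rest on the normality of covariates that are never observed, and the constant $C_P$ can be arbitrarily large. Sensitivity analysis thus keeps a practical role even where the effect is identified. We have not tracked the dependence of the constants on $d$, $c$ and $K$. The lower bounds at degrees one and three use monotone links, whereas the one at degree two uses a U-shaped link. We do not determine the quadratic minimax rate over monotone links only.

---

# Supplementary information

The letter $C$ denotes a finite constant that may change from line to line. It depends only on the quantities fixed in the statement being proved.

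## A Proof of the moment equations

Let $H(z)=\mathbb E[G(z+\Gamma U)]=\mathbb P(S=1\mid Z=z)$. In the trial, $Z$ has density $H\varphi/\mathbb P(S=1)$.

To $\theta\in\Theta_k$ we associate the operator $L_\theta=\sum_\alpha q_\alpha\partial^\alpha$. It acts on $H$ in the sense of distributions: for a Schwartz function $\psi$,
$$\langle L_\theta H,\psi\rangle=\sum_\alpha(-1)^{|\alpha|}\int H\,\partial^\alpha(q_\alpha\psi).$$
Since $-\partial_j(\varphi f)=\varphi\,(z_j-\partial_j)f$, every $f$ as in Lemma 1 satisfies
$$\langle L_\theta H,f\varphi\rangle=\mathbb P(S=1)\,\mathbb E_1[\mathcal T_\theta f(Z)]. \tag{2}$$

*Proof of Lemma 1.* Expand the CATE in Hermite polynomials of $U$:
$$\tau(X)=\sum_{\nu\in\mathbb N^p,\ |\nu|\le k}a_\nu(Z)\,\mathrm{He}_\nu(U),\qquad \deg a_\nu\le k-|\nu| .$$
Then $a_0(Z)=\mathbb E[Y(1)-Y(0)\mid Z]$.

Let $\psi$ be a Schwartz function. We use Fubini's theorem, the substitution $t=z+\Gamma U$, and the identity $\mathbb E[\mathrm{He}_\nu(U)h(U)]=\mathbb E[\partial^\nu h(U)]$:
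$$\begin{aligned}\int\psi(z)\,\mathbb E[\mathrm{He}_\nu(U)G(z+\Gamma U)]\,dz&=\int G(t)\,\mathbb E[\mathrm{He}_\nu(U)\psi(t-\Gamma U)]\,dt\\&=\int G(t)\,\mathbb E\big[\big((-\Gamma^\top\nabla)^\nu\psi\big)(t-\Gamma U)\big]\,dt\\&=\int H\,(-\Gamma^\top\nabla)^\nu\psi .\end{aligned}$$
Take $\psi=a_\nu f\varphi$ and sum over $\nu$. This gives
$$\mathbb P(S=1)\,\mathbb E_1[Df(Z)]=\mathbb E[\tau(X)f(Z)G(Z+\Gamma U)]=\langle LH,f\varphi\rangle,$$
where $L=\sum_\nu a_\nu(z)(\Gamma^\top\nabla)^\nu$.

Expanding the powers shows that $L=L_{\theta^*}$ for some $\theta^*\in\Theta_k$ with $q_0^*=a_0$. Equation (1) now follows from (2). Finally, $\mathbb E[\tau(X)^2]\le4M^2$ bounds the coefficients of the $a_\nu$. Together with $\|\Gamma\|\le K$, this bounds $|\theta^*|$. ∎

## B A quantitative Liouville lemma

For $R\ge3$, let $\Psi_R$ be the set of smooth functions supported in $\{|z|\le R\}$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$. Put
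$$\Delta_R(\theta)=\sup_{\psi\in\Psi_R}|\langle L_\theta H,\psi\rangle| .$$

**Lemma 2.** Let $H$ be any measurable function with $c\le H\le1$ almost everywhere. There is $C=C(d,c)$ such that, for all $R\ge3$ and $\theta\in\Theta_k$,
$$|q_0|\le C\Big(\frac{|\theta|}{R}+\Delta_R(\theta)\Big)\quad\text{if }k=1,\qquad |q_0|\le C\Big(\frac{|\theta|}{\log R}+\Delta_R(\theta)\Big)\quad\text{if }k=2 .$$

*Proof.* By homogeneity, assume $|\theta|=1$, and write $\Delta=\Delta_R(\theta)$. We may assume $q_0\neq0$. Let $q^{(j)}$ be the homogeneous part of $q_0$ of degree $j$. Fix a smooth probability density $\chi$ supported in the unit ball. On polynomials of degree at most $2$, the norm $\|h\|_\chi=(\int h^2\chi)^{1/2}$ is equivalent to $|h|$.

**Step 1: testing at scale $R$.** Let
$$h=\frac{q_0(R\,\cdot)}{\|q_0(R\,\cdot)\|_\chi},\qquad \psi(z)=R^{-d}(h\chi)(z/R).$$
The coefficients of $h$ are bounded, so $\psi/C\in\Psi_R$. The zeroth-order term of $\langle L_\theta H,\psi\rangle$ has a nonnegative integrand, and $H\ge c$ gives
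$$\int Hq_0\psi\ge c\,\|q_0(R\,\cdot)\|_\chi .$$
For $|\alpha|\ge1$, rescaling gives
$$\int|\partial^\alpha(q_\alpha\psi)|\le CR^{(k-|\alpha|)-|\alpha|}\le CR^{k-2}.$$
Hence $\|q_0(R\,\cdot)\|_\chi\le C(R^{k-2}+\Delta)$, that is,
$$|q^{(j)}|\le CR^{-j}(R^{k-2}+\Delta),\qquad 0\le j\le k. \tag{3}$$
This proves the lemma for $k=1$. For $k=2$, it gives the required bound on $q^{(1)}$ and $q^{(2)}$. It remains to bound the constant $q^{(0)}$.

**Step 2: moving the test function along the drift.** Let $k=2$. The first-order part of $L_\theta$ is $(Bz+b)\cdot\nabla$ with $\|B\|\le1$ and $|b|\le1$. Its second-order part has constant coefficients bounded by $1$.

For $0\le t\le t_*=\frac14\log R$, define
$$E_t=R^{1/2}e^{tB},\qquad \psi_t(z)=\frac{\chi(E_t^{-1}z)}{\det E_t},\qquad v(t)=\int H\psi_t\in[c,1].$$
The singular values of $E_t$ lie in $[R^{1/4},R^{3/4}]$. Therefore $\psi_t$ is supported in $\{|z|\le R^{3/4}\}$, $\psi_t/C\in\Psi_R$, and $\int|\partial^\alpha\psi_t|\le CR^{-|\alpha|/4}$ for $|\alpha|\le2$.

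We now evaluate the terms of $\langle L_\theta H,\psi_t\rangle$.

- The continuity equation $\partial_t\psi_t=-\operatorname{div}(\psi_tBz)$ gives $\langle Bz\cdot\nabla H,\psi_t\rangle=v'(t)$.
- The constant $q^{(0)}$ contributes $q^{(0)}v(t)$.
- The term $b\cdot\nabla$ and the second-order terms contribute at most $CR^{-1/4}$ in absolute value.
- By (3) and the bound on the support, $q^{(1)}+q^{(2)}$ contributes at most $C(1+\Delta)R^{-1/4}$ in absolute value.

Since $|\langle L_\theta H,\psi_t\rangle|\le C\Delta$, we obtain
$$|v'(t)+q^{(0)}v(t)|\le C(R^{-1/4}+\Delta).$$
Divide by $v(t)\ge c$ and average over $[0,t_*]$. As $|\log v(t_*)-\log v(0)|\le\log(1/c)$,
$$|q^{(0)}|\le\frac{4\log(1/c)}{\log R}+C(R^{-1/4}+\Delta).$$
The bound $R^{-1/4}\le C/\log R$ completes the proof. ∎

## C Proofs of identification and of the upper bounds

Let $\mathcal H=L^2\big(\mathbb R^d,(1+|\xi|^2)^{-s}d\xi\big)$. Define $y\in\mathcal H$ and the linear map $J:\Theta_k\to\mathcal H$ by
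$$y(\xi)=\mathbb E_1[Df_\xi(Z)],\qquad (J\theta)(\xi)=\mathbb E_1[\mathcal T_\theta f_\xi(Z)].$$
Both are determined by the law of the data, and $y=J\theta^*$ by Lemma 1. Let $\hat y$ and $\hat J$ be their empirical versions based on $(\hat Z_i,D_i)_{i\le n}$. Then $\hat\theta$ minimizes $\|\hat y-\hat J\theta\|_{\mathcal H}^2+|\theta|^2/n$.

For $\psi\in\Psi_R$, apply (2) to $f=\psi/\varphi$ and expand $f$ in the $f_\xi$ by Fourier inversion. By Cauchy–Schwarz, $|\langle L_\theta H,\psi\rangle|$ is at most $C\|J\theta\|_{\mathcal H}$ times the $L^2$-Sobolev norm of order $s$ of $f$. That norm is at most $CR^{s+d/2}e^{R^2/2}$. Hence
$$\Delta_R(\theta)\le Ce^{R^2}\|J\theta\|_{\mathcal H}. \tag{4}$$

### C.1 Error of the fitted equations

**Lemma 3.** Let $P\in\mathcal P_k$ satisfy $\mathbb P(S=1)\ge c$, $\|\Gamma\|\le K$ and $\mathbb E[Y(a)^2]\le M^2$ for both $a$. For $m\ge n\ge n_0(d,k)$,
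$$\mathbb E|\hat\theta-\theta^*|\le C,\qquad \mathbb E\|J(\hat\theta-\theta^*)\|_{\mathcal H}\le Cn^{-1/2},$$
where $C=C(d,p,k,c,K,M,e_1)$.

*Proof.* **Standardization.** Let $\bar Z$ and $\Sigma_m$ be the empirical mean and covariance of $Z$ in the observational sample. Let $\Lambda_m$ be the Cholesky factor of $\Sigma_m$. Then $\hat\Lambda=\Lambda\Lambda_m$, so $\hat Z_i=\Lambda_m^{-1}(Z_i-\bar Z)$ and
$$|\hat Z_i-Z_i|\le\eta\,(1+|Z_i|),\qquad \eta=\|\Lambda_m^{-1}-I\|+|\Lambda_m^{-1}\bar Z| .$$

For each fixed $j$ and all $m$ large enough, $\mathbb E[\eta^j]\le Cm^{-j/2}$. Indeed, on $\{\|\Sigma_m-I\|\le1/2\}$ we have $\eta\le C(\|\Sigma_m-I\|+|\bar Z|)$. The complement has probability at most $Ce^{-m/C}$. Its contribution is controlled by Cauchy–Schwarz, because $\mathbb E[\eta^{2j}]\le C$: each diagonal entry of $\Sigma_m^{-1}$ has the law of $m/\chi^2_{m-d}$.

**Empirical moments.** The function $\mathcal T_\theta f_\xi$ is $f_\xi$ times a polynomial of degree at most $k$ in $(z,\xi)$. It and its gradient in $z$ are therefore bounded by $C|\theta|(1+|z|)^k(1+|\xi|)^{k+1}$. Our choice of $s$ puts $(1+|\xi|)^{k+1}$ in $\mathcal H$. Also, $\mathbb P(S=1)\ge c$ bounds $\mathbb E_1[D^2]$ and every fixed moment of $|Z|$ in the trial.

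Condition on the observational sample, and let $|\theta|=1$. Then $\hat y$ and $\hat J\theta$ are averages of $n$ i.i.d. elements of $\mathcal H$, so their variances are at most $C(1+\eta)^{2k}/n$. By the mean value theorem, their conditional means are within $C\eta(1+\eta)^k$ of $y$ and $J\theta$. For $\hat y$, this uses $\mathbb E_1[|D|(1+|Z|)]\le C$.

Summing over a basis of $\Theta_k$ and using $m\ge n$, we get
$$\mathbb E[\zeta^2]\le C/n,\qquad \zeta=\|\hat y-y\|_{\mathcal H}+\|\hat J-J\|_{\mathrm{op}} .$$

**Penalized fit.** Since $|\theta^*|\le C$, we have $\|\hat y-\hat J\theta^*\|_{\mathcal H}\le C\zeta$. Comparing the objective at $\hat\theta$ and at $\theta^*$ gives
$$\|\hat y-\hat J\hat\theta\|_{\mathcal H}^2+|\hat\theta|^2/n\le C(\zeta^2+1/n).$$
It follows that $|\hat\theta-\theta^*|\le C(1+\sqrt n\,\zeta)$, and that
$$\|J(\hat\theta-\theta^*)\|_{\mathcal H}\le\|\hat J(\hat\theta-\theta^*)\|_{\mathcal H}+\zeta|\hat\theta-\theta^*|\le C\big(n^{-1/2}+\zeta+\sqrt n\,\zeta^2\big).$$
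Taking expectations proves both claims. ∎

### C.2 Upper bound in Theorem 2

We have $\hat\tau_{k,n,m}-\tau=\ell(\hat\theta-\theta^*)$ and $|\ell(\theta)|\le C|q_0|$. For $k\ge3$, the first bound of Lemma 3 is enough.

For $k\le2$, positivity gives $c\le H\le1$ almost everywhere. Apply Lemma 2 and (4) to $\hat\theta-\theta^*$ with $R=\frac12\sqrt{\log n}$, so that $e^{R^2}=n^{1/4}$. By Lemma 3, the expected error is at most $C(1/R+n^{-1/4})$ if $k=1$, and at most $C(1/\log R+n^{-1/4})$ if $k=2$. ∎

### C.3 Proofs of Theorem 3 and Theorem 1(1)

We first show that, in both cases of Theorem 3,
$$J\theta=0\ \Longrightarrow\ q_0=0. \tag{5}$$
By (4), $J\theta=0$ implies $\Delta_R(\theta)=0$ for all $R$, so $L_\theta H=0$. In case (a), let $R\to\infty$ in Lemma 2.

In case (b), we use the classical argument of identification at infinity. Here $H(z)=h(\beta_o^\top z)$ with $h(t)=\mathbb E[F(\beta_0+t+\beta_m^\top U)]$. The function $h$ is smooth and tends to $1$ at $+\infty$. Since $F'$ is a Schwartz function, so is $h'$.

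Fix $z$ with $\beta_o^\top z>0$, and evaluate $L_\theta H=0$ at $tz$. All terms with $|\alpha|\ge1$ vanish as $t\to\infty$, so $q_0(tz)\to0$. A polynomial in $t$ with this limit is zero. Hence $q_0$ vanishes on an open half-space, and (5) holds.

Now suppose another distribution in $\mathcal P_k$, with parameter $\theta^{**}$, gives the data the same law. It has the same $J$ and $y$, so $J(\theta^*-\theta^{**})=0$. By (5), $q_0^*=q_0^{**}$. This proves Theorem 1(1) and the identification claim of Theorem 3.

Finally, (5) shows that the linear form $\ell$ vanishes on $\ker J$. As $\Theta_k$ has finite dimension, there is $C_P$ with $|\ell(\theta)|\le C_P\|J\theta\|_{\mathcal H}$ for all $\theta$. Every $P\in\mathcal P_k$ satisfies the hypotheses of Lemma 3 for some $c,K,M$, and that lemma gives the rate $n^{-1/2}$. ∎

## D Proofs of the lower bounds

In this appendix $X=(Z,U)$, and $Z_1,U_1$ denote first coordinates. For a positive function $w$ with $\mathbb E[w(Z_1,U_1)]<\infty$, let $Q_w$ be the law whose density with respect to the target law is proportional to $w(z_1,u_1)$. We use the elementary bound
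$$\mathrm{TV}(Q_w,Q_{\tilde w})\le\mathbb E|w-\tilde w|\,/\,\mathbb E[w]. \tag{6}$$

### D.1 Hiding a centered effect

An effect with zero conditional mean in the trial could still be visible in the variance or the tails of the outcome. The next lemma hides it completely. It is a randomized analogue of Kwapień's (1984) theorem that a bounded centered function is a coboundary. The proof uses the decomposition of a centered law into two-point laws, familiar from Skorokhod embedding (see Obłój, 2004).

**Lemma 4.** Let $\lambda\ge1$, and assume the following.

- For all real $z,u,u'$, $\ |\log w(z,u)-\log w(z,u')|\le\lambda(1+|u-u'|)$.
- The polynomial $f(z,u)$ has degree at most $3$ and coefficients bounded by $\lambda$. Its leading term in $u$ is $\gamma u^j$, where $j\ge1$ and $\gamma$ is a constant with $|\gamma|\ge1/\lambda$.
- For all $z$, $\ \mathbb E[f(z,U_1)w(z,U_1)]=0$.

Let $V$ be uniform on $[0,1]$ and independent of $(Z,U_1)$. Then there is a measurable $g=g(Z_1,U_1,V)$ such that, under $Q_w$, the variables $g$ and $g+f(Z_1,U_1)$ have the same conditional law given $Z$. Moreover, $\mathbb E[g^2]\le C(\lambda)$ under the target law.

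*Proof.* Work under $Q_w$ given $Z$, with $Z_1=z$. The variable $W=f(z,U_1)$ is centered and has no atom. Let $\nu_+$ and $\nu_-$ be the restrictions to $(0,\infty)$ of the laws of $W$ and $-W$. They have the same first moment $h(z)>0$.

Split $V$ into two independent uniform variables $V_1$ and $V_2$. Use $V_1$ and a conditional quantile transform to draw $W'$ as follows:

- if $W>0$, set $W'=-a$ with $a\sim a\,\nu_-(da)/h(z)$;
- if $W<0$, set $W'=b$ with $b\sim b\,\nu_+(db)/h(z)$.

In both cases write $\{W,W'\}=\{-a,b\}$ with $a,b>0$. The events $W=b$ and $W=-a$ carry the measures $a\,\nu_-(da)\nu_+(db)/h(z)$ and $b\,\nu_-(da)\nu_+(db)/h(z)$. Given $(a,b)$, their probabilities are thus $a/(a+b)$ and $b/(a+b)$.

Set $g=-W-V_2W'$, and condition on $(a,b)$.

- If $W=b$, then $g$ is uniform on $(-b,a-b)$ and $g+W$ is uniform on $(0,a)$.
- If $W=-a$, then $g$ is uniform on $(a-b,a)$ and $g+W$ is uniform on $(-b,0)$.

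Mixing the two cases shows that both $g$ and $g+W$ are uniform on $(-b,a)$. This proves the equality in law.

For the moment bound, the conditional density of $U_1$ lies between $C^{-1}e^{-\lambda|u|}\varphi(u)$ and $Ce^{\lambda|u|}\varphi(u)$. By equivalence of norms on cubic polynomials,
$$h(z)\ge C^{-1}\int_{-1}^1|f(z,u)|\,du\ge C^{-1}|\gamma| .$$
The third absolute moment of $W$ is at most $C(1+|z|)^9$. Therefore the second moment of $W'$ given $(Z_1,U_1)=(z,u)$ is at most $C(1+|z|)^9$, whatever $u$ is. Since $|g|\le|f|+|W'|$, integrating under the target law gives the bound. ∎

**The two hypotheses.** Take $(w,f,g)$ as in Lemma 4, and let $N'$ be an independent standard Gaussian variable. For $j\in\{0,1\}$, define the outcomes under $P^j$ by
$$Y(a)=\kappa\,\{g+j\,a\,f(Z_1,U_1)+N'\}. \tag{7}$$
Here $\kappa=\kappa(\lambda,M)>0$ is small enough that $\mathbb E[Y(a)^2]\le M^2$. Under both hypotheses, $S$ is drawn with the same probability, a function of $(Z_1,U_1)$ specified below, and $A$ is randomized.

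Assumption 1 then holds, and the CATE under $P^j$ is $j\kappa f$. If $p\ge2$, we may take $V=\Phi(U_2)$. The baseline is then a function of $X$, and the noise is Gaussian and independent, as claimed in Section 3.3.

If the trial law of $X$ is $Q_w$, Lemma 4 shows that $P^0$ and $P^1$ give the data the same law. If the trial law is within $\delta$ of $Q_w$ in total variation, the two laws of the data are within $2n\delta$, whatever $m$ is. Le Cam's two-point inequality then gives, for every estimator,
$$\max_{j\in\{0,1\}}\mathbb E_{P^j}|\hat\tau-\tau(P^j)|\ge\tfrac12\,\kappa\,|\mathbb E[f]|\,(1-2n\delta). \tag{8}$$
The two hypotheses share the law of $(X,S)$, so knowing that law does not help.

### D.2 Three links

Let $0<\varepsilon\le1$, $t=z+Ku$, $T=Z_1+KU_1$ and $N\sim\mathcal N(0,1)$. Define the following functions.

| $k$ | $G_k(t)$ | $f_k(z,u)$ | $\mathcal L_kh$ |
|---|---|---|---|
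| 1 | $e^{\varepsilon t}$ | $u/K-\varepsilon$ | $h'-\varepsilon h$ |
| 2 | $\mathbb E\lvert t+N\rvert^\varepsilon$ | $(u^2-1)/K^2+ut/K-1-\varepsilon$ | $h''+th'-\varepsilon h$ |
| 3 | $e^{\varepsilon\arctan t}$ | $(1+t^2)u/K-2t-\varepsilon$ | $(1+t^2)h'-\varepsilon h$ |

**Centering.** For smooth $h$ whose derivatives grow at most exponentially, Gaussian integration by parts gives
$$\mathbb E[U_1h(T)\mid Z]=K\,\mathbb E[h'(T)\mid Z],\qquad \mathbb E[(U_1^2-1)h(T)\mid Z]=K^2\,\mathbb E[h''(T)\mid Z].$$
Applying these identities to $h$, $th$ and $(1+t^2)h$ yields, in each row,
$$\mathbb E[f_k(Z_1,U_1)h(T)\mid Z]=\mathbb E[(\mathcal L_kh)(T)\mid Z]. \tag{9}$$

We also have $\mathcal L_kG_k=0$. This is immediate for $k=1$ and $k=3$. For $k=2$, the function $v(r,t)=\mathbb E|t+\sqrt rN|^\varepsilon$ solves the heat equation $2\partial_rv=\partial_t^2v$ for $r>0$. It also satisfies $v(a^2r,at)=a^\varepsilon v(r,t)$ for $a>0$. Differentiating in $a$ at $a=r=1$ gives $G_2''+tG_2'=\varepsilon G_2$.

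Taking $h=G_k$ and then $h=1$ in (9), we conclude that
$$\mathbb E[f_k\,G_k(T)\mid Z]=0,\qquad \mathbb E[f_k\mid Z]=-\varepsilon. \tag{10}$$

**Regularity.** The variable $|t+N|$ is stochastically larger than $|N|$, and $\mathbb E\log|N|>-1$. Two applications of Jensen's inequality therefore give
$$e^{-\varepsilon}\le G_2(t)\le(1+t^2)^{\varepsilon/2}. \tag{11}$$
In addition,
$$|G_2'(t)|=\big|\mathbb E[N(|t+N|^\varepsilon-|t|^\varepsilon)]\big|\le\mathbb E|N|^{1+\varepsilon}\le1 .$$
So $|(\log G_k)'|\le3$ for $k=2$, and the same bound clearly holds for $k=1$ and $k=3$.

The leading terms of $f_1,f_2,f_3$ in $u$ are $u/K$, $(1+K^{-2})u^2$ and $Ku^3$. Lemma 4 thus applies to $f_k$ and $w(z,u)=G_k(z+Ku)$, with $\lambda$ depending on $K$ only. In particular, the constant $\kappa$ in (7) does not depend on $\varepsilon$.

### D.3 Proofs of Theorem 1(2) and of the lower bound in Theorem 2

**Degree $k\ge3$.** Take $\varepsilon=\min\{1,\pi^{-1}\log(1/c)\}$ and
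$$\mathbb P(S=1\mid X)=e^{-\varepsilon\pi/2}G_3(T)\in(c,1).$$
Define the outcomes by (7) with $f=f_3$. Both hypotheses belong to $\mathcal P_k(c,K,M)$. The trial law is exactly $Q_w$, so they give the data the same law.

Under $P^0$ we have $Y(1)=Y(0)$. Under $P^1$, equation (10) gives $\mathbb E[Y(1)-Y(0)\mid X_{obs}]=-\kappa\varepsilon$. This proves Theorem 1(2), and (8) with $\delta=0$ gives the lower bound.

**Degrees $k\in\{1,2\}$.** Let $R^2=8(1+K^2)\log n$ and $\tilde G_k(t)=G_k(\max\{-R,\min\{t,R\}\})$. Choose
$$\varepsilon=\frac{\log(1/c)}{2R}\quad(k=1),\qquad \varepsilon=\frac{\log(1/c)}{1+\frac12\log(1+R^2)}\quad(k=2).$$
For large $n$, we have $\varepsilon\le1$ and $\varepsilon\ge\rho_k(n)/C$.

With these choices $\max\tilde G_k/\min\tilde G_k\le1/c$; for $k=2$ this follows from (11). Set
$$\mathbb P(S=1\mid X)=\tilde G_k(T)/\max\tilde G_k\in[c,1],$$
and define the outcomes by (7) with $f=f_k$ and the untruncated weight $w$. Both hypotheses belong to $\mathcal P_k(c,K,M)$.

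The bound on $(\log G_k)'$ gives
$$|G_k(t)-\tilde G_k(t)|\le G_k(0)\,e^{3|t|}\,\mathbf 1\{|t|>R\},\qquad G_k(t)\ge G_k(0)\,e^{-3|t|}.$$
Recall that $T\sim\mathcal N(0,1+K^2)$ under the target law. By (6) and Cauchy–Schwarz, the distance from the trial law to $Q_w$ is
$$\delta\le C\,\mathbb P(|T|>R)^{1/2}\le C\exp\Big(-\frac{R^2}{4(1+K^2)}\Big)=\frac C{n^2}.$$
By (8) and (10), the minimax error is at least $\kappa\varepsilon/4$ for large $n$. ∎

### D.4 Proof of Proposition 1

*Part 1.* Let $F=c+(1-c)\Phi$ with $c\in(0,1)$, and take $\mathbb P(S=1\mid X)=F(U_1)$. Put $b=\mathbb E[U_1F(U_1)]/\mathbb E[F(U_1)]$, which is positive. Lemma 4 applies to $w(z,u)=F(u)$ and $f(z,u)=u-b$. The hypotheses (7) give the data the same law, and their target effects are $0$ and $-\kappa b$.

*Part 2.* Take $\mathbb P(S=1\mid X)=\exp\{-(Z_1+U_1-1)^2/2\}$. In the trial, $U_1$ given $Z$ has law $\mathcal N((1-Z_1)/2,\,1/2)$. Hence $f=2U_1+Z_1-1$ has the symmetric conditional law $\mathcal N(0,2)$. The two outcome models $Y(a)=N'\pm af$ therefore give the data the same law, while their target effects are $\mp1$.

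*Part 3.* Keep the outcomes of Part 1, and replace the participation probability by $F(U_1+Z_1/K)$. This is a function of $Z_1+KU_1$, so both hypotheses belong to $\mathcal P_1(c,K,M)$. By (6) and dominated convergence, $\delta\to0$ as $K\to\infty$. For every $n$ and $m$, inequality (8) then bounds the minimax error over the union from below by $\kappa b/2$. ∎
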